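# Equilibria of Maximum-Lifetime Routing Games: Hardness & Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximum-lifetime multicast game of Lewin-Eytan, Naor and Orda, selfish terminals with directional antennas choose their routes to a root, each maximizing the lifetime of its own path. Nash equilibria exist, and some are optimal, but the time needed to reach one was left open. We study the complexity of finding an α-equilibrium, in which no player can extend its lifetime by a factor greater than α. Networks are arbitrary graphs with arbitrary transmission powers and batteries.

First, we give an algorithm that turns any routing tree into a (3+ε)-equilibrium without decreasing the lifetime of the tree, in time polynomial in the input size and 1/ε. Every approximation guarantee for the optimization problem thus extends to approximate equilibria.

Next, we show that a constant loss in stability is unavoidable under standard assumptions. For α < 3/2, finding an α-equilibrium is NP-hard, even with one terminal. For α ≥ 3/2 the problem is in PLS, so NP-hardness ends exactly at 3/2 unless NP = coNP. When all nodes are terminals, best responses are easy to compute, yet finding an α-equilibrium is PLS-complete for every fixed α with 1 ≤ α < 1.01. Hence, unless PLS = FP, no efficient rule for ordering the players' moves always converges in polynomial time.

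## 1 Introduction

A wireless transmission lasts until one of the participating nodes exhausts its battery. With directional antennas, a node pays separately for each link it serves, so a routing tree has a long lifetime when its weighted degrees are small relative to the batteries. Finding such a tree is NP-hard. Lewin-Eytan, Naor and Orda [11] gave logarithmic and polylogarithmic approximations. Constant factors are now known, through the work of Fukunaga and Nagamochi [5] for Steiner trees, and of Linhares, Olver, Swamy and Zenklusen [12], which yields a factor of 3 for spanning trees.

A good tree is of limited use if its users prefer to leave it. For this reason, [11] also introduced a game in which every terminal maximizes the lifetime of its own path. Its price of anarchy is unbounded, but improving moves always converge and never shorten the lifetime of the tree. The authors accordingly proposed a mechanism: compute a near-optimal tree, and then let the players move until they reach an equilibrium. They left the convergence time open, and with it the question of whether a tree that is both long-lived and stable can be found efficiently.

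In this work, we show that exact stability is intractable under standard assumptions, while stability up to a constant factor can be obtained at no cost in lifetime.

We begin with the algorithm. It accepts any tree and returns a (3+ε)-equilibrium whose lifetime is at least as long. The difficulty is that one improving move can overload a node whose users had already settled, and make them start over. The algorithm therefore makes some moves in advance, before they are improving. This lets it maintain upper bounds on the loads that only decrease within each of its phases. The bookkeeping is in the spirit of the push-relabel method [8].

We then identify two separate sources of hardness. The first is the problem of a single player: a best response is NP-hard to approximate within any factor below 3/2. The second is the interaction between players. In the broadcast game, where every node is a terminal, a move merely replaces one tree edge. We prove that even approximate equilibria of this game are PLS-complete.

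The closest earlier work concerns load balancing games, which correspond to two-hop networks in which the relays have fixed connections to the root. Even-Dar, Kesselman and Mansour [3] studied their convergence time. Gairing, Lücking, Mavronicolas and Monien [7] showed how to reach an equilibrium in polynomial time, without increasing the makespan, for identical machines with assignment restrictions. On the negative side, equilibria are PLS-complete in congestion games [4] and in bottleneck congestion games [9]. In general congestion games this holds for every approximation factor [14]; see [13] for a recent proof using lexicographic objectives. Those reductions let a strategy load many shared resources, whereas a broadcast move changes the loads of only three nodes. Our algorithm also shows that hardness for every factor cannot hold here, unless PLS = FP.

Two of our arguments use known ideas. The best-response problem is a path problem with forbidden transitions, and our treatment of it is a quantitative counterpart of Szeider's dichotomy for such problems [15]. The PLS reduction combines paths avoiding forbidden pairs [6] with a binary search corrected by counterexamples, in the style of Buss and Krajíček [1]. Its new ingredient is a gadget that passes a verified solution from lightly loaded nodes to more heavily loaded ones.

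Table 1 summarizes the results.

| Game | 1 ≤ α < 1.01 | 1.01 ≤ α < 3/2 | 3/2 ≤ α ≤ 3 | α > 3 |
|---|---|---|---|---|
| Multicast | NP-hard | NP-hard | in PLS | polynomial |
| Broadcast | PLS-complete | in PLS | in PLS | polynomial |

*Table 1: Finding an α-equilibrium for fixed α, with directional antennas.*

Section 2 defines the game. Section 3 presents the algorithm. Sections 4 and 5 treat the hardness of the multicast and broadcast games, and Section 6 concludes.

## 2 The Multicast Game: Model & Problem Formulation

An instance is a connected undirected graph G = (V, E) with |V| = n, positive rational powers p(e) and batteries b(v), a root r, and a set N ⊆ V∖{r} of terminals, also called players. In the *broadcast game*, N = V∖{r}.

The *weight* of an edge e at its endpoint v is w(e,v) = p(e)/b(v). A *configuration* is a tree rooted at r that contains N and whose leaves are terminals. For a node v of a rooted tree:

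- its *load* is the total weight at v of its tree edges;
- its *child load* d(v) is the total weight at v of the edges to its children;
- its *cost* c(v) is the largest load on its path to r, including both ends.

The lifetime of player t is 1/c(t). The lifetime of the tree is the reciprocal of its largest load.

As in [11], a player may reroute any node of its path, and that node's subtree follows it.

**Definition 1.** A *move* of player t selects a node v ≠ r on its path to r and deletes the edge from v to its parent. Non-terminal leaves other than r are then repeatedly *pruned* from the component of r. Finally, v is joined to that component by a path whose interior avoids both components.

**Definition 2.** A configuration is an *α-equilibrium* if no player t has a move that brings its cost below c(t)/α.

The Nash equilibria are the 1-equilibria. In the broadcast game, a move changes the parent of v to a neighbor outside the subtree of v.

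Suppose a move lowers the mover's cost to c′. Every load that increases lies on the mover's new path, and so does every new ancestor of v. Hence any player whose cost increases ends with cost at most c′. The vector of players' costs, sorted in non-increasing order, therefore decreases lexicographically. This is the convergence argument of [11]. It places the broadcast game in PLS for every α ≥ 1.

We use two facts from [10]. First, the following problem is PLS-complete: given circuits for val: {0,1}^m → {0,…,2^B−1} and f: {0,1}^m → {0,1}^m, find z with val(f(z)) ≥ val(z). Second, a problem in PLS is not NP-hard unless NP = coNP.

## 3 The Approximate Equilibrium Algorithm

Let T₀ be a given configuration with largest load L. Choose a rational δ = Θ(ε) with 3(1+δ)² ≤ 3+ε. Define thresholds

θ_k = (L/3)(1+δ)^{k−M},

where M is the least positive integer for which θ₀ is smaller than every weight. The *size* of an edge is the larger of its two weights.

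### 3.1 Labels & Invariants

A node is *critical* in a tree if its child load exceeds 2θ_M, or if one of its tree edges has weight above θ_M at it.

The algorithm runs in phases. A phase starts from a configuration with all loads at most L. Let C be the set of critical nodes at that time. The *rank* κ(e) of an edge is M if e has an endpoint in C or has size above θ_M. Otherwise it is the least k ≥ 0 such that the size of e is at most θ_k.

During a phase, the tree T contains r and N but may have non-terminal leaves. Nodes of T are *attached*, and all others are *detached*. Every node has integer labels 0 ≤ g(v) ≤ k(v) ≤ M. Initially all labels equal M, except that g(r) = 0. We maintain four invariants, all of which hold initially.

- **(I1)** If v has parent u through edge e, then g(v) = max{k(u), κ(e)}. If v is detached, then g(v) = k(v).
- **(I2)** If v ∉ C is attached, then d(v) ≤ 2θ_{k(v)}, and each edge to a child has weight at most θ_{k(v)} at v.
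- **(I3)** For every edge e = (u,v) of G, taken in either direction, g(v) ≤ max{k(u)+1, κ(e)}. If u is detached, then g(v) ≤ max{k(u), κ(e)}.
- **(I4)** No label increases, the nodes of C keep k = M, and every edge added to T has rank below M.

By (I1), the label k does not decrease along a path leading away from the root.

**Claim 1.** *Under the invariants, no node outside C is critical. Every attached node v has load, and hence cost, at most 3θ_{k(v)} ≤ L.*

*Proof.* A node of C never gains an edge, so its load is at most L = 3θ_M.

Let v ∉ C. If its parent edge has rank below M, then that edge has weight at most θ_{k(v)} at v, by (I1). Otherwise k(v) = M, and the edge was present at the start of the phase, when v was not critical. So the same bound holds. Now apply (I2). ∎

We use three rules, always applying the first one that is applicable. After each application, the labels g of attached nodes are updated according to (I1).

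- **R1.** If a is attached, d(a) ≤ θ_{k(a)}, and an edge e = (a,v) satisfies g(v) > max{k(a), κ(e)}, then make a the parent of v. The node v may be attached or detached.
- **R2.** If a ∉ C is attached, k(a) > g(a), and d(a) ≤ θ_{k(a)−1}, then decrease k(a) by one.
- **R3.** Detach a non-terminal leaf other than r.

**Lemma 1.** *The rules preserve the invariants. Rules R1 and R2 decrease Φ = Σ_v (k(v)+g(v)).*

*Proof.* In R1, the node a is not a descendant of v, since k(a) < g(v). By (I3), g(v) = k(a)+1, so κ(e) ≤ k(a) < M. The new edge thus has weight at most θ_{k(a)} at a, and (I2) is preserved. The label g(v) drops by one.

In R2, (I2) follows from the condition on d(a). Since R1 does not apply, every neighbor v of a satisfies g(v) ≤ max{k(a), κ(e)} before the decrease. This gives (I3) after it.

In R3, the leaf q satisfies g(q) = k(q). If q ∉ C, this is because R2 does not apply. If q ∈ C, it is because the parent edge has rank M. Since d(q) = 0 and R1 does not apply, the neighbors of q satisfy the stronger inequality in (I3). ∎

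### 3.2 The Algorithm

When no rule applies, T is a configuration. A move of t is *light at level K* if, in the resulting tree, every edge on the path of t has size at most θ_K and every node on that path has child load at most θ_K.

A move that gives t cost at most θ_K is light at level K. Moreover, light moves can be found efficiently. Once t and the rerouted node are fixed, the conditions only forbid certain edges for the new path, so a graph search suffices.

**Algorithm 1: Approximate Equilibrium**

1. Set T = T₀.
2. Start a phase: compute C and the ranks, and initialize the labels.
3. Apply R1–R3 until none applies.
4. If no player t has a move that is light at level k(t)−2, return T. Otherwise, let T′ be the result of such a move.
5. If T′ has fewer than |C| critical nodes, set T = T′ and go to step 2.
6. Otherwise, modify T as in Lemma 2 and go to step 3.

In T′, the nodes on the new path of t are not critical, and no other node has gained an edge. Thus T′ has all loads at most L, and its critical nodes belong to C.

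**Lemma 2.** *In step 6, T can be modified in polynomial time so that the invariants are preserved and the next execution of step 3 decreases Φ.*

*Proof.* Let P and P′ be the paths from r to t in T and T′. Let v be the rerouted node, and let o be the node at which pruning stopped. The pruned nodes lie strictly between o and v on P, and each has a single child in T. Since T′ has |C| critical nodes, no node of P′ is in C.

There are no light moves at levels below 1, so k(t) ≥ 3. Choose K ∈ {k(t)−2, k(t)−1} with K ≠ k(o). Every edge of P′ has rank at most K. Every attached node of P′, other than o and the pruned nodes, keeps its children in T′. Its child load in T is therefore at most θ_K.

*Locating the obstruction.* We claim that if u ∈ P′ has k(u) ≤ K, then its successor on P′ has g ≤ K. If k(u) < K or u is detached, this is (I3). Otherwise u is attached, k(u) = K, and u ≠ o. Then d(u) ≤ θ_K, where for a pruned node we use (I2). The claim follows because R1 does not apply.

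Let x be the last node of P′ with g(x) ≤ K, and put h = k(x). By the claim, and since k(t) > K, we have h > K. So x is attached. As R2 does not apply, d(x) > θ_K. Hence x is o or a pruned node.

Let v′ be the first node after x on P′ that lies on P. Since g(v′) > K, it is not an ancestor of x. So it is a pruned node below x, or v itself, and g(v′) ≥ h.

From x to v′, the path P′ first descends along T to some node a, possibly a = x. It then passes through detached nodes q₁,…,q_j, possibly none. Each node after x, up to and including a, has child load at most θ_K and label k > K. Since R2 does not apply, its two labels are equal. By (I1), k(a) = h.

Applying (I3) forward from a gives k(q_i) ≤ h+1 for all i. Applying it backward from v′ gives k(q_i) ≥ h.

*The modification.* Attach q₁,…,q_j as a path below a, and give them labels g = k = h. Make the last node of this path, or a if j = 0, the parent of v′. Then g(v′) becomes h.

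No label increases, and the new edges have rank at most K < h. Invariant (I3) holds for the q_i, because they are now attached and their labels dropped by at most one.

For (I2), only a needs checking. If a ≠ x, its child load is the same as in T′, hence at most θ_K. If a = x, its child load is its value in T′ plus the weight of its old child edge on P. This is at most θ_K + θ_h ≤ 2θ_h.

*Progress.* The nodes of P strictly between x and v′ now have no terminal among or below them. Suppose step 3 applies neither R1 nor R2. Then R3 removes these nodes, after which d(x) equals its value in T′ and is at most θ_K. Since g(x) ≤ K < k(x), rule R2 applies, a contradiction. ∎

### 3.3 Maximum-Lifetime Equilibria

**Theorem 1.** *Given any instance, a configuration T₀, and ε ∈ (0,1], Algorithm 1 returns a (3+ε)-equilibrium whose lifetime is at least that of T₀. Its running time is polynomial in the input size and 1/ε.*

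*Proof.* Each new phase has fewer critical nodes, so there are at most n+1 phases. In a phase, 0 ≤ Φ ≤ 2nM, and M is polynomial in the input size and 1/ε. By Lemmas 1 and 2, there are polynomially many applications of R1, R2 and step 6. Between consecutive ones, R3 is applied at most n times.

By Claim 1, the output has all loads at most L, and c(t) ≤ 3θ_{k(t)} for every player t. No move of t is light at level k(t)−2. Every move therefore leaves t with cost greater than θ_{k(t)−2} ≥ c(t)/(3+ε). ∎

Theorem 9 of [12], applied to the graphic matroid with one knapsack constraint per node, gives the following. If some spanning tree has largest load at most Λ, then one with largest load at most 3Λ can be found in polynomial time. A binary search on Λ gives a 3-approximation.

**Corollary 1.** *Any polynomial-time ρ-approximation for the maximum lifetime yields a (3+ε)-equilibrium with at least 1/ρ of the optimal lifetime, in time polynomial in the input size and 1/ε. In the broadcast game one can take ρ = 3.*

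## 4 The Multicast Game: Hardness of Best Responses

**Theorem 2.** *For every fixed α with 1 ≤ α < 3/2, finding an α-equilibrium is NP-hard, even with one terminal and equal batteries. For every α ≥ 3/2, the problem is in PLS.*

*Proof. Hardness.* We temporarily allow zero powers, and allow an edge to have different weights x, y ∈ {0,1,2} at its two ends. With unit batteries, such an edge is simulated by a path of three edges of powers x, 0, y.

Take a 3-CNF formula with s variables and m clauses. Create a *crossing* node for each occurrence of a literal, and create nodes A₀,…,A_s. The only terminal is A₀.

Join A_{i−1} to A_i by two *tracks*, one for each value of variable i. The track of a value passes through the crossings of the occurrences that this value makes false. Track edges have weight 1 at both ends.

For clause j, create nodes F_j and H_j, and for each of its crossings X add two edges:

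- F_jX, with weight 2 at F_j and weight 0 at X;
- XH_j, with weight 2 at both ends.

Add edges A_sF₁ and H_jF_{j+1} for j < m, all of weight 0. The root is H_m.

A satisfying assignment gives a path of cost 2. It follows the chosen tracks and then passes through one true occurrence in each clause.

Conversely, consider a path of cost at most 2, traversed from A₀. Call an arrival at some F_j from a crossing a *retreat*. After a retreat at F_j with j > 1, the path is forced through H_{j−1} and a crossing into a retreat at F_{j−1}. So it eventually passes through F₁ to A_s.

A path travelling on the tracks can leave them only through A_sF₁ or by a retreat, and both options lead to F₁. Hence a path that is on the tracks after visiting F₁ cannot reach the root. In particular, our path never retreats.

It therefore follows one track for each variable, enters F₁, and never returns to the tracks. It then visits one crossing of every clause. These crossings are not on the chosen tracks, so the formula is satisfied.

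The optimal cost is thus 2 for a satisfiable formula, and at least 3 otherwise. The single player can replace its entire path, so any α-equilibrium decides which case holds. The gap survives when the zero powers are replaced by sufficiently small positive ones.

*Membership.* By the potential argument of Section 2, it suffices to find an improving move in polynomial time whenever some player t can bring its cost below θ = 2c(t)/3.

Fix t and the rerouted node v, and perform the deletion and pruning. Require that the loads on the new path of t, outside the interior of the connecting path, be below θ. This either rules out v or forbids certain first and last edges. Also discard all edges with a weight of θ or more.

Call an edge *heavy* at a node if its weight there is at least θ/2. A connecting path that gives cost below θ has at most one heavy edge at each interior node. Conversely, any remaining path with this property gives cost below 3θ/2 = c(t).

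Such a path can be found by perfect matching [2]. Delete the proper descendants of v, and contract the component of r to a single endpoint. Then build the following graph.

- Each edge e = (x,y) becomes two adjacent vertices e_x and e_y.
- Each of the two endpoints x becomes one vertex, adjacent to all its e_x.
- Every other node x becomes two adjacent vertices. The first is adjacent to all its e_x, and the second to those for which e is not heavy at x.

In a perfect matching, the edges e for which e_x is not matched to e_y form a path of the required kind, together with disjoint cycles. Every such path arises in this way. ∎

## 5 The Broadcast Game: PLS-Completeness

**Theorem 3.** *For every fixed α with 1 ≤ α < 1.01, finding an α-equilibrium of the broadcast game is PLS-complete.*

Put γ = 1.01, and note that γ¹¹ < 1.2. We construct a network that has some edges of power zero. Call a spanning tree *stable* if no node with cost c ≥ 1 can reduce its cost to c/γ or less by changing its parent.

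At the end, the zero powers are replaced by a positive value so small that no load changes by more than (1/α − 1/γ)/2. Every α-equilibrium of the resulting instance is stable in the original network. It therefore suffices to extract a solution of the PLS problem of Section 2 from any stable tree.

### 5.1 The Gadgets

Batteries equal 1 unless stated otherwise. All heights below are non-negative integers.

**Signals.** A *signal* is a path r, S₁,…,S_j of *hubs*, with edges of power 0. Each hub has a height h and at most one *writer*, joined to it by an edge of power γ^h. Except for the sources defined below, all hubs of a signal have the same height, which is the height of the signal. A signal is *lit* if some writer is a child of its hub, and *dark* otherwise.

**Links.** A *link* of power p from a *client* x to a *host* y is a new node, called a *port*. It has the battery of x, an edge of power p to x, and an edge of power 0 to y. A link to a signal is a link to its last hub.

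**Gates.** A *gate* of height h is the writer of a hub of height h. It has battery 5/4 and a link of power γ^h to each of its *inputs*. The inputs of an *ordinary* gate are signals of height h+1. A gate without inputs keeps its signal lit.

**Selection problems.** A *selection problem* consists of blocks 1,…,q, each a non-empty set of *branches*, together with forbidden pairs of branches from different blocks. A *selection* picks one branch from each block. It is *valid* if it contains no forbidden pair.

**Stages.** A *stage* of height h for a selection problem receives three signals for each branch β:

- yes(β), of height h+1;
- no(β), of height h+3;
- ban(β), of height h+10.

Put u = γ^h. The stage consists of the following parts.

1. *The lane.* There are *joints* J₀,…,J_q. Each branch of block i is a path from J_{i−1} to J_i. Its interior has one node reserved for each of its two pushers, and one for each forbidden pair containing the branch. All lane edges have power u/2.
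2. *Exits.* Every lane node has a link of power 0.7u, called its *exit*. For an interior node of β, the host is yes(β). For a joint, it is a permanently lit signal of height h+1.
3. *The source.* J₀ has a further link, of power u/2, to a signal with two hubs. The first hub has height h and a gate without inputs. The second has height h+6, and its gate, the *booster*, has J_q as its only input.
4. *Guards.* Each forbidden pair has a *guard* of battery 1/4, joined by edges of power 0.2u to the two nodes reserved for the pair.
5. *Pushers.* The *weak pusher* of β has an edge to its reserved node and a link to no(β), both of power (γ²−1)u. The *strong pusher* has an edge to its reserved node and a link to ban(β), both of power (γ⁹−1)u. The battery of a pusher is chosen so that each of its edges has weight 0.8u at it.
6. *The core.* This node has battery 5/4 and an edge of power (γ⁷−1/2)u to J_q. It is also the writer of a one-hub signal *fail* of height h+8.
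7. *Outputs.* Each branch β has a one-hub signal out(β) of height h+5. The only input of its gate is an interior node of β.

Gates, guards, pushers and cores are called *agents*. The *scale* of a gate of height h is γ^h. The scale of a lane node, guard, pusher or core is the value u of its stage.

An agent with one tree edge has load at most 0.9 times its scale. An agent with a child has load at least 1.3 times its scale. Every lane node is adjacent to at most one agent.

### 5.2 The Structure of Stable Trees

The network is undirected, so we first exclude unintended uses of its edges.

**Lemma 3.** *In a stable tree, the parent of each hub is its predecessor in its signal, the parent of each port is its host, and all agents are leaves. Every lane node has cost below 1.2u.*

*Proof.* We first show that a port whose parent is its client has cost at least 1.2 times the scale of the client. If the client is an agent, this is immediate.

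Suppose it is an exit port, with client Y. The parent edge of Y either has power u/2, so that Y has load at least 1.2u, or leads to an agent, directly or through a port. That agent has a child and scale at least u.

Suppose it is the source port. The path from J₀ to r leaves the lane either toward such an agent or through an exit. In the second case, it leaves at a node that also has a tree edge of power u/2. The bound follows in both cases.

Now consider the first hub of a signal whose parent is not its predecessor. Its path to r leaves the signal through a writer, or through a port and its client. If H is the largest height in the signal, the hub therefore has cost at least γ^{H+1}. Moving to its predecessor gives it cost at most γ^H, which contradicts stability. For the same reason, a port whose host is a hub is a child of that hub.

Next, suppose some lane node of a stage has cost at least 1.2u, and choose a deepest such node Y. It has no descendant in that lane. If the core is a child of Y, the core can move to its hub, at cost γ⁸u. Otherwise Y can move to its exit. Its load becomes at most 0.9u and its cost at most γu. Both cases contradict stability.

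It follows that no lane node is a descendant of an agent of its stage. If a port with a lane host were a child of its gate, it would have cost at least 1.3u, and could move to its host at cost below 1.2u. So all ports are children of their hosts, and no agent has a child. ∎

From now on, fix a stable tree. The last hub of a signal of height h has c = γ^h if the signal is lit, and c = 0 otherwise.

**Claim 2.** *An ordinary gate is a child of its hub if and only if all its inputs are lit.*

*Proof.* A gate of height h has cost γ^h at its hub, γ^{h+1} at the port of a lit input, and 0.8γ^h at the port of a dark input. ∎

A signal can thus compute any OR of ANDs of signals one level higher. In particular, a signal can be copied to any lower height. Represent a bit by two signals, exactly one of which is lit. Then any Boolean circuit can be evaluated while descending one level per layer.

Stages let us go up. Call a lane node *off* if its parent is its exit port, and *on* otherwise. Since all lane loads are below 1.2u:

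- an off node has neither a lane node nor the core as a child;
- an on node has at most one lane child, and if it has one, then neither a guard nor the core is its child.

The on nodes therefore form a path, possibly empty, that starts at J₀ and hangs from the source. We call it the *chain*. On nodes have cost at least u, and off nodes have cost at most γu.

A selection is *admissible* if it is valid and ban(β) is dark for each of its branches.

**Lemma 4.** *Every stage has the following properties.*

*(a) If fail is dark, then the branches with lit outputs form an admissible selection.*

*(b) If fail is lit, then all outputs are dark.*

*(c) Suppose there is an admissible selection σ such that yes(β) is lit exactly for β ∈ σ, and no(β) is lit exactly for β ∉ σ. Then fail is dark.*

*Proof.* (a) The core is a child of J_q, so the chain runs from J₀ to J_q. It selects one branch from each block. Every interior node of a selected branch has a lane child, and so has no guard as a child. Each guard is a child of one of its two nodes, so the selection is valid.

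The core could move to its hub, so its cost is below γ⁹u. Suppose ban(β) is lit for a selected branch β. If the strong pusher were at its reserved node, that node would have load γ⁹u, which is impossible. So the pusher is at its port, with cost γ¹⁰u. But then it can move to the reserved node at cost γ⁹u, a contradiction. The selection is therefore admissible.

The load of J_q is γ⁷u. Hence the booster is at its hub, where it pays γ⁶u, and all chain nodes have cost at least γ⁶u. An output gate pays γ⁵u at its hub. It is therefore at its hub if its branch is selected. If its branch is not selected, its input is off, and the gate is at its port.

(b) The last node of the chain could move to its exit at cost at most γu. Its cost, and hence the cost of every lane node, is below γ²u. So all output gates are at their ports. The same holds for the booster, and the source has cost u.

(c) Suppose fail is lit, so that the facts established in (b) hold.

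The chain does not end inside a branch β ∉ σ. Otherwise its last node could move to its dark exit, reducing its cost from at least u to at most 0.9u.

Nor does the chain pass through such a branch. If the weak pusher of β were at its reserved node, that node would have load γ²u, which is impossible. If it were at its port, it could move to the reserved node and reduce its cost from γ³u to γ²u.

Hence the chain is a prefix of the lane path Π defined by σ. Every node of Π has cost at least u, since it is on or has a lit exit.

No guard is a child of a node of Π. Indeed, σ is valid, so the guard's other node would be off with a dark exit, and would offer cost 0.9u. No pusher is a child of a node of Π either, since its signal is dark and its port offers cost 0.8u.

If the chain is not all of Π, then the next node of Π can attach to the end of the chain, or to the source port if the chain is empty. This reduces its cost from γu to u. If the chain is all of Π, then the core can move to J_q, reducing its cost from γ⁸u to γ⁷u. Both cases contradict stability. ∎

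### 5.3 Towers

A *tower* of height H consists of stages of heights 0,1,…,H for the same selection problem. It receives ban signals of height H+10, which are copied down to all its stages. It also receives a *hint* signal of height 4 for each branch.

Stage h is fed by signals of height h+4, one per branch. For h = 0 these are the hints. For h > 0 they are the outputs of stage h−1. The signal yes(β) is a copy of the feed of β, and no(β) is the OR of the feeds of the other branches in its block.

The outputs and the fail signal of the tower are those of its top stage.

**Corollary 2.** *A tower satisfies parts (a) and (b) of Lemma 4. If its lit hints form an admissible selection, then its fail signal is dark.*

*Proof.* By parts (c) and (a), a stage that is fed an admissible selection outputs an admissible selection, possibly a different one. Apply this to each stage in turn. ∎

### 5.4 Proof of Theorem 3

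Let (val, f) be an instance of the PLS-complete problem of Section 2. For i = 1,…,B, consider the following condition on pairs (z,x):

val(x) ≤ val(z) − 2^{B−i}.  (1)

Take a circuit with fan-in at most two that tests (1), and turn it into a selection problem Γ_i:

- each wire is a block with branches 0 and 1, except that the output wire has only the branch 1;
- each circuit gate is a block, with one branch for each row of its truth table;
- a row and a wire value that contradict each other form a forbidden pair.

Valid selections correspond bijectively to pairs satisfying (1). The selection can be computed from the pair by a circuit of polynomial size.

Let D be a polynomial bound on the depth of the hint circuits described below, and put H_i = D + 6(B−i). We build a tower of height H_i for each Γ_i. We also build signals of height H_i+4 that represent a string z_i, for i = 0,…,B, with two signals per bit. They are connected as follows, using copies wherever a signal is needed at a lower height.

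- The string z₀ is the constant 0^m.
- Tower i bans exactly those values of its z-wires that disagree with z_{i−1}. These signals are available, since H_{i−1}+4 = H_i+10.
- The signal for "bit j of z_i equals a" is lit if tower i outputs the branch x_j = a, or if its fail signal is lit and bit j of z_{i−1} equals a.
- The hints of tower i are computed from z_{i−1} and z_B. They describe the selection of the pair (z_{i−1}, f(z_B)) whenever that pair satisfies (1). The computation descends from height D+4 to height 4.

The network has polynomial size, and all its numbers have polynomially many bits.

Consider a stable tree. Parts (a) and (b) of Lemma 4 hold whatever the hints are. By induction on i, each z_i is therefore a well-defined string, and one of two cases holds:

- tower i does not fail, and val(z_i) ≤ val(z_{i−1}) − 2^{B−i};
- tower i fails, and z_i = z_{i−1}.

Put y = f(z_B). We prove by induction that

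val(y) > val(z_i) − 2^{B−i}  for i = 0,…,B.  (2)

For i = 0, this holds because val(z₀) < 2^B. If tower i does not fail, then

val(y) > val(z_{i−1}) − 2^{B−i+1} ≥ val(z_i) − 2^{B−i}.

If tower i fails, then by Corollary 2 its hints do not form an admissible selection. So (z_{i−1}, y) violates (1). Since z_i = z_{i−1}, this is exactly (2).

For i = B, inequality (2) gives val(f(z_B)) ≥ val(z_B). The string z_B, which can be read from the tree, thus solves the given instance. Membership in PLS was shown in Section 2. ∎

**Corollary 3.** *Fix α with 1 ≤ α < 1.01. Unless PLS = FP, no polynomial-time rule for choosing the initial tree and the players' moves reaches an α-equilibrium of every broadcast game in polynomially many steps.*

## 6 Conclusions

The mechanism proposed in [11] cannot be carried out in polynomial time unless PLS = FP, even when best responses are trivial and players ignore sufficiently small gains. If players move only for gains above a factor of 3+ε, a central authority can efficiently provide a stable tree with the lifetime of any tree it knows how to compute. The algorithm is centralized, and its steps need not be improving moves.

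We have not determined the exact factor at which the problem becomes polynomial. Under the standard assumptions, it lies between 3/2 and 3 for multicast, and between 1.01 and 3 for broadcast. Our lower bounds use general graphs, and Theorem 3 also uses unequal batteries. It remains open whether they hold when the powers are determined by distances in the plane.
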